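\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionH}{Assumption H}
\newtheorem{remark}{Remark}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\renewcommand{\labelenumi}{\rm(\arabic{enumi})}
\allowdisplaybreaks

\title{Large deviations for functionals of powers of a periodogram\\ under symmetric log-concave noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear process with bounded spectral density and symmetric log-concave innovations, we prove that integrals of powers $k\ge1$ of the tapered periodogram against bounded nonnegative weights have an exact exponential lower tail rate at every positive level. The rate is given by a variational formula over time--frequency spectra and, for Gaussian data, by a nonlinear form of Szeg\H{o}'s theorem. For $k\ge2$, strongly log-concave innovations, a summable filter and a continuous weight, we also find the upper tail, which has speed $T^{1/k}$.
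\end{abstract}

\section{Introduction}

Throughout, $Y(t)$, $t\in\mathbb Z$, is a real stationary process of the following kind, and $\Lambda=(-\pi,\pi]$.

\begin{assumption}\label{a1}
$Y(t)=\sum_j a_j\xi_{t-j}$, where $a\in\ell^2(\mathbb Z)$ is real and nonzero, and the $\xi_t$ are independent, with variance one and a common even log-concave density $p$. The spectral density $f(\lambda)=(2\pi)^{-1}|\sum_j a_je^{-ij\lambda}|^2$ is bounded.
\end{assumption}

This includes Gaussian sequences with bounded spectral density, as well as uniform, Laplace and logistic innovations. The observations $Y(1),\dots,Y(T)$ are multiplied by a taper $h_t=h(t/T)$.

\begin{assumptionH}
The function $h:[0,1]\to\mathbb R$ has bounded variation, and $\int_0^1h^2=1$.
\end{assumptionH}

With $H_{2,T}=\sum_{t=1}^Th_t^2$, the periodogram and the functionals to be studied are
\[
I_T(\lambda)=\frac1{2\pi H_{2,T}}\Bigl|\sum_{t=1}^Th_tY(t)e^{-it\lambda}\Bigr|^2,
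\qquad
J_{k,T}(\varphi)=\int_\Lambda\varphi(\lambda)I_T^k(\lambda)\,d\lambda .
\]

When $k=1$, the functional is a quadratic form. For Gaussian data its Laplace transform is a determinant, and large deviations were derived from Szeg\H{o}'s theorem in \cite{BD,BGR}. Moderate deviations for linear processes were obtained in \cite{DGW}.

Higher powers are used in goodness-of-fit testing and in estimation \cite{Chiu,DC,MH}. The results known to us for these and other nonlinear functionals concern the mean and fluctuations of order $T^{-1/2}$; see also \cite{FMS,CFZ}. Our starting point is the paper of Sakhno \cite{Sakhno}, in which every cumulant of $TJ_{k,T}$ is bounded by a multiple of $T$. This suggests that the whole logarithmic Laplace transform grows linearly in $T$, which would determine the probabilities of large deviations. The cumulants cannot be summed, however: for Gaussian data and $k>1$, their generating series has radius of convergence zero. Nor does the usual subadditive argument apply to non-Gaussian data, since the noise factorizes over time and the functional is additive over frequency.

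We prove that, for bounded $\varphi\ge0$, the quantity $T^{-1}\log E e^{-\beta TJ_{k,T}(\varphi)}$ converges for every $\beta>0$, and we identify the limit. No smallness condition is imposed on $\beta$ or on the distance of $p$ from the normal law. The main point is that time and frequency interact, on the exponential scale, only through the spectrogram of the noise. The problem then separates into a quadratic problem for the innovations and a nonlinear problem for tapered Gaussian white noise. This gives the entire lower tail of $J_{k,T}$, and also that of the maximum of the periodogram. The upper tail is found under stronger assumptions.

\section{Results and discussion}

\begin{assumption}\label{a2}
The power $k\ge1$ is real. The weight $\varphi$ is even, nonnegative, bounded and measurable.
\end{assumption}

Write $\tilde J=\Gamma(k+1)\int_\Lambda\varphi f^k\,d\lambda$. This is the limit of $EJ_{k,T}(\varphi)$.

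\begin{theorem}\label{t1}
Let Assumptions \ref{a1}, \ref{a2} and H hold.
\begin{enumerate}
\item For every $\beta>0$, there is a finite limit
\[
L(\beta)=\lim_{T\to\infty}\frac1T\log E\exp\{-\beta TJ_{k,T}(\varphi)\}.
\]
\item For every $x>0$,
\[
\lim_{T\to\infty}\frac1T\log P\{J_{k,T}(\varphi)\le x\}=-\cI_k(x),\qquad
\cI_k(x)=\sup_{\beta>0}\{-L(\beta)-\beta x\}.
\]
The rate $\cI_k(x)$ is finite, and it is positive if and only if $x<\tilde J$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c1}
Let Assumptions \ref{a1} and H hold, and let $\cI_k$ correspond to $\varphi\equiv1$. For every $x>0$,
\[
\lim_{T\to\infty}\frac1T\log P\Bigl\{\max_\lambda I_T(\lambda)\le x\Bigr\}
=-\lim_{k\to\infty}\cI_k(2\pi x^k)\in(-\infty,0).
\]
\end{corollary}

We express $L$ through two simpler limits, whose existence is a special case of Theorem \ref{t1}. Let $G_t$ be independent standard normal variables. For a function $\eta$ of bounded variation on $[0,1]$ and an even bounded function $c\ge0$ on $\Lambda$, put
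\begin{align*}
Q(\eta)&=\lim_{T\to\infty}\frac1T\log E\exp\Bigl\{-\frac{T^{1-k}}{2\pi}\int_\Lambda\Bigl|\sum_{t=1}^T\eta(t/T)G_te^{-it\lambda}\Bigr|^{2k}d\lambda\Bigr\},\\
R(c)&=\lim_{T\to\infty}\frac1T\log E\exp\Bigl\{-\frac1{4\pi}\int_\Lambda c(\lambda)\Bigl|\sum_{t=1}^T\xi_te^{-it\lambda}\Bigr|^2d\lambda\Bigr\}.
\end{align*}
The functional $Q$ depends only on $k$, and $R$ depends only on $p$. Set
\[
b(\lambda)=\bigl(2\pi\beta\varphi(\lambda)f^k(\lambda)\bigr)^{1/(2k)}.
\]

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}, \ref{a2} and H hold, and let the innovations be Gaussian. Then
\[
L(\beta)=\frac1{2\pi}\int_\Lambda Q\bigl(b(\lambda)h\bigr)\,d\lambda .
\]
\end{theorem}

For $k=1$ we have $Q(\eta)=-\frac12\int_0^1\log(1+2\eta^2)$, and this is Szeg\H{o}'s formula with a taper.

To describe the general case, divide $(0,1]\times(0,\pi]$ into an $m\times m$ grid of equal rectangles. Let $\cW_m$ be the set of positive functions $w(u,\lambda)$ that are even in $\lambda$ and constant on each rectangle. Define
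\begin{align*}
L_m(\beta)=\sup_{w\in\cW_m}\ \inf_{g,c\in\cW_m}\Bigl\{&\frac1{2\pi}\int_\Lambda Q\bigl(b(\lambda)h\sqrt{g(\cdot,\lambda)}\bigr)\,d\lambda+\int_0^1R\bigl(c(u,\cdot)\bigr)\,du\\
&+\frac1{4\pi}\int_0^1\!\!\int_\Lambda\Bigl(cw+\frac wg-1-\log\frac wg\Bigr)\,d\lambda\,du\Bigr\}.
\end{align*}

The grid also gives a decomposition of $\mathbb R^T$ when $T=2m^2d$. Split $\{1,\dots,T\}$ into $m$ consecutive windows of length $2md$. On each window, the vectors
\begin{equation}\label{basis}
(2md)^{-1/2}e^{\pm i\nu_lt},\qquad \nu_l=\frac{\pi(2l-1)}{2md},\quad l=1,\dots,md,
\end{equation}
form an orthonormal basis. Each of the $m$ frequency bands contains $d$ of the $\nu_l$. The real vectors belonging to one window and one band form a \emph{cell}, which we identify with $\mathbb C^d$ through the coefficients of $e^{i\nu_lt}$. Let $O$ act on the $m^2$ cells by independent Haar unitary matrices, independently of the innovations. It preserves the energy in each cell and erases all other information. Denote by $J^{(m)}_{k,T}(\varphi)$ the functional obtained when $(\xi_1,\dots,\xi_T)$ is replaced by its image under $O$.

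\begin{theorem}\label{t3}
Let Assumptions \ref{a1}, \ref{a2} and H hold, and let $\beta>0$. Then
\[
L(\beta)=\lim_{m\to\infty}L_m(\beta).
\]
Moreover, for each $m$, as $T\to\infty$ through multiples of $2m^2$,
\[
\frac1T\log E\exp\{-\beta TJ^{(m)}_{k,T}(\varphi)\}\to L_m(\beta).
\]
\end{theorem}

We turn to the upper tail. A density is \emph{$\kappa$-strongly log-concave} if its product with $e^{\kappa|x|^2/2}$ is log-concave. Let $\varkappa_T$ be the largest value of $TJ_{k,T}(\varphi)$ when the innovations are replaced by a deterministic unit vector of $\ell^2(\mathbb Z)$. It does not depend on $p$.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1}, \ref{a2} and H hold with $k\ge2$. Suppose that $p$ is $\kappa$-strongly log-concave for some $\kappa>0$, that $\sum_j|a_j|<\infty$, and that $\varphi$ is continuous with $\varphi f\not\equiv0$. Then $\varkappa_T$ is bounded away from zero and infinity for large $T$, and for every $x>0$,
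\[
\log P\{J_{k,T}(\varphi)>\tilde J+x\}\sim-\frac12\Bigl(\frac{xT}{\varkappa_T}\Bigr)^{1/k}.
\]
\end{theorem}

\begin{remark}
In the formula for $L_m$, the function $w$ is the spectrogram that the noise is made to have. The terms containing $c$ give the cost of keeping the spectrogram below $w$, one time window at a time. The terms containing $g$ compare the resulting signal with a Gaussian one, one frequency at a time, and include the Itakura--Saito divergence of $w$ from $g$. In particular, the filter and the weight enter only through $\varphi f^k$, and the law of the noise enters only through the case $k=1$. The formula has the shape of the expectation consistent approximation of Opper and Winther \cite{OW}.
\end{remark}

\begin{remark}
Replacing the Fourier matrix by a random unitary matrix was proposed by Marinari, Parisi and Ritort \cite{MPR}, in a nonrigorous study of the squared periodogram of binary sequences at high temperature. For iterative algorithms, replacements of this kind were justified by tree expansions in \cite{DLS,WZF,GJKP}. The closest results on free energies known to us are \cite{FMWW,MR}, which concern quadratic interactions, and \cite{FMWW} reaches the free energy through Langevin dynamics. We borrow both the tree expansion and the use of the dynamics. With a taper or a nonconstant $\varphi f^k$, however, neighbouring frequencies or neighbouring times remain dependent, and a full random rotation would destroy this dependence. Lemma \ref{l4} below keeps track of it on both sides.
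\end{remark}

\begin{remark}
Symmetry and log-concavity are used throughout, and we make no claim for discrete innovations or for weights that change sign. We have no closed form for $Q$ when $k>1$, or for $R$ with a general $p$. It is noted in \cite{CFZ} that the covariance formula of \cite{Sakhno} disagrees with the known value for random signs. No result of \cite{Sakhno} is used in our proofs.
\end{remark}

\section{Proofs}

Lemmas \ref{l1} and \ref{l2} collect the consequences of convexity. Lemmas \ref{l3}--\ref{l5} show that the Laplace transform has a limit, and that this limit is unchanged by rotations which almost commute with time shifts and frequency shifts. The theorems are deduced afterwards. The letter $C$ denotes constants independent of $T$.

We use standard properties of log-concave measures \cite{Ledoux,SW}. Linear images and weak limits of such measures are log-concave, and all moments of a centered linear form are controlled by its variance. A $\kappa$-strongly log-concave law has covariance at most $\kappa^{-1}$ times the identity and satisfies Gaussian concentration for Lipschitz functions. Strong log-concavity is preserved by convolution.

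An even log-concave function is nonincreasing along rays. Hence an even log-concave measure $\mu$ on $\mathbb R^T$ satisfies
\begin{equation}\label{scale}
\mu(\theta K)\ge\theta^T\mu(K),\qquad 0<\theta\le1.
\end{equation}
If a probability measure $\varpi$ is obtained by multiplying $p^{\otimes n}$ by an even log-concave function, then each marginal is $p$ times such a function. Therefore
\begin{equation}\label{mom}
E_\varpi|x_t|^r\le E|\xi_1|^r,\qquad r>0.
\end{equation}

Let $\mu_T(d\lambda)=T\,d\lambda/(2\pi)$. For an operator $Bx(\lambda)=\sum_tB_t(\lambda)x_t$, write $\|B\|_{\HS}^2=\int\sum_t|B_t|^2d\mu_T$. We say that $B$ has \emph{bounded rows} if $\sum_t|B_t(\lambda)|^2\le C$ for all $\lambda$. Put
\[
\Psi(z)=\int|z|^{2k}d\mu_T,\qquad F(B)=\log Ee^{-\Psi(B\xi)},\qquad
B_\sigma x(\lambda)=\frac1{\sqrt T}\sum_{t=1}^T\sigma(t/T,\lambda)x_te^{-it\lambda}.
\]
If $B$ has bounded rows, Jensen's inequality gives $-CT\le F(B)\le0$.

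We approximate $|z|^{2k}$ by $\Phi_N(z)=\min_{y\in\mathbb C}\{|y|^{2k}+N|z-y|^2/2\}$. This function is convex and radial, its gradient is $N$-Lipschitz, and
\[
0\le|z|^{2k}-\Phi_N(z)\le2k^2|z|^{4k-2}/N .
\]
Let $\Psi_N(z)=\int\Phi_N(z)\,d\mu_T$. Define $F_{\eps,N}$ in the same way as $F$, with $\Psi_N$ in place of $\Psi$ and with the density proportional to $p(x)e^{-\eps x^2}$ in place of $p$.

\begin{lemma}\label{l1}
\begin{enumerate}
\item If $B$ acts on at most $CT$ variables and has bounded rows, then $|F(B)-F_{\eps,N}(B)|\le(C\eps+C_\eps/N)T$.
\item If $X$ has an even $\kappa$-strongly log-concave density, then
\[
\bigl|\log Ee^{-\Psi_N(BX)}-\log Ee^{-\Psi_N(B'X)}\bigr|
\le\frac N\kappa\bigl(\|B\|_{\HS}+\|B'\|_{\HS}\bigr)\|B-B'\|_{\HS}.
\]
\item On operators as in {\rm(1)} with given constants, $T^{-1}F$ is uniformly continuous for the distance $T^{-1/2}\|B-B'\|_{\HS}$, uniformly in $T$.
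\end{enumerate}
\end{lemma}

\begin{proof}
If $\varpi$ is the law tilted by $e^{-H}$, then
\begin{equation}\label{jensen}
\log Ee^{-H'}-\log Ee^{-H}\ge-E_\varpi(H'-H).
\end{equation}
With $n$ variables, the change of density multiplies $e^{F(B)}$ by $(Ee^{-\eps\xi_1^2})^{-n}E_\varpi e^{-\eps|x|^2}$. By \eqref{mom} and Jensen's inequality, this lies between $e^{-\eps n}$ and $e^{\eps n}$. After the change, the law tilted by $e^{-\Psi_N(Bx)}$ is even and $2\eps$-strongly log-concave. Under it $E|Bx(\lambda)|^{4k-2}\le C_\eps$, so \eqref{jensen} and $\Psi_N\le\Psi$ give (1).

For (2), note that $|\Psi_N(z)-\Psi_N(z')|\le N(\|z\|+\|z'\|)\|z-z'\|$ in $L^2(\mu_T)$. Under either tilted law, $E\|B''x\|^2\le\kappa^{-1}\|B''\|_{\HS}^2$ for every operator $B''$. Apply \eqref{jensen} in both directions. Statement (3) follows by choosing first $\eps$ and then $N$.
\end{proof}

\begin{lemma}\label{l2}
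Let $\rho_T$ be even log-concave measures on $\mathbb R^T$. Let $\cE=(\cE_1,\dots,\cE_n)$, where $n$ is fixed and each $\cE_j$ is a seminorm raised to a fixed power at least one. Suppose that
\[
\ell(\gamma)=\lim_{T\to\infty}\frac1T\log\int e^{-T\langle\gamma,\cE\rangle}d\rho_T
\]
exists and is finite for all $\gamma\in(0,\infty)^n$. Then $s_T(w)=T^{-1}\log\rho_T\{\cE\le w\}$ converges, locally uniformly on $(0,\infty)^n$, to the finite function $\inf_\gamma\{\ell(\gamma)+\langle\gamma,w\rangle\}$.
\end{lemma}

\begin{proof}
The function $s_T$ is concave and nondecreasing. Markov's inequality gives $s_T(w)\le\ell(\gamma/2)+\langle\gamma/2,w\rangle+o(1)$, uniformly in $w$. By Fubini's theorem,
\[
\int e^{-T\langle\gamma,\cE\rangle}d\rho_T=\prod_j(T\gamma_j)\int_{(0,\infty)^n}e^{T(s_T(w)-\langle\gamma,w\rangle)}dw .
\]
The complement of a large box contributes negligibly. Thus $s_T$ is bounded below at the upper corner of the box, and then at every point by \eqref{scale}. Every subsequence therefore has a further subsequence converging locally uniformly to a finite concave nondecreasing function $s$. Laplace's method, with monotonicity used near the coordinate hyperplanes, yields $\ell(\gamma)=\sup_w\{s(w)-\langle\gamma,w\rangle\}$. Concave duality now determines $s$.
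\end{proof}

In the next two lemmas, all objects are sequences indexed by a dimension $M\to\infty$, and coordinates lie in $\mathbb Z/M\mathbb Z$. Let $\omega^1,\omega^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^M$. Write $W(\mathbf z)$ for the multiple Wiener--It\^o integral, with respect to these vectors, of a complex tensor $\mathbf z$ that need not be symmetric. We use the product formula and the equivalence of moments on a finite sum of chaoses \cite{NP}.

Call the indices of a tensor its \emph{legs}. Splitting the legs into two nonempty groups turns the tensor into a matrix. Let $\delta(\mathbf z)$ be the largest operator norm of these matrices, with $\delta(\mathbf z)=0$ if there is only one leg.

An \emph{array} is a random vector $z=(W(\mathbf z_t))_t$, given together with its kernels, such that the number of legs is fixed and positive and $\delta(\sum_te_t\otimes\mathbf z_t)=O(1)$. The norms $\|\mathbf z_t\|$ and the operator norm of the covariance matrix are then bounded. Arrays are preserved by complex conjugation and by matrices of bounded operator norm. An array is \emph{diffuse} if $\max_t\delta(\mathbf z_t)\to0$; this is the familiar contraction condition for asymptotic normality. Finally, $z^1\diamond\dots\diamond z^n$ denotes the vector with kernels $\mathbf z^1_t\otimes\dots\otimes\mathbf z^n_t$.

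For matrices, $A\simeq A'$ means $\|A-A'\|_{\HS}^2=o(M)$. For random vectors, $x\simeq x'$ means $E|x-x'|^2=o(M)$. If $A\simeq A'$ and $z$ is an array, then $Az\simeq A'z$. The same estimate holds for the kernels, so the relation persists after taking $\diamond$-products with other arrays.

\begin{lemma}\label{l3}
Let $y=z^1\diamond\dots\diamond z^n$, where $n\ge2$ and the $z^l$ are arrays.
\begin{enumerate}
\item The vector $y$ is an array, and $\delta(\sum_t\theta_t\mathbf y_t)\le C\max_t|\theta_t|$ for all $\theta\in\mathbb C^M$.
\item Choose one entry from each of finitely many diffuse arrays. Uniformly in the choice, their joint moments differ by $o(1)$ from those of Gaussian variables with the same covariances. The integral of the tensor product of their kernels differs by $o(1)$ in $L^2$ from their Wick product, formed with these covariances.
\item Let $y'=z'^1\diamond\dots\diamond z'^{n'}$ with $n'\ge2$, and let all factors of $y$ and $y'$ be diffuse. Then
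\[
\bigl(Ey_ty'_s\bigr)_{t,s}\simeq\Bigl(\sum_\tau\prod_{l=1}^nEz^l_tz'^{\tau(l)}_s\Bigr)_{t,s},
\]
where $\tau$ runs over bijections of the factors. The sum is zero if $n\ne n'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Divide the legs into inputs and outputs, and regard $\mathbf z^l_t$ as a matrix $Z^l_t$. All these matrices have bounded norm. If the $l$th factor has an input leg, then $\|\sum_tZ_t^{l*}Z^l_t\|\le C$. If it has an output leg, then $\|\sum_tZ^l_tZ_t^{l*}\|\le C$.

To check that $y$ is an array, we may count the index $t$ as an output. Some factor has an input leg, so $\|\sum_t\bigotimes_lZ_t^{l*}Z^l_t\|\le C$, as required. For the second assertion, since $n\ge2$, there are two different factors, one with an input leg and the other with an output leg. Apply
\[
\Bigl\|\sum_tX_tN_tX'_t\Bigr\|\le\Bigl\|\sum_tX_tX_t^*\Bigr\|^{1/2}\max_t\|N_t\|\,\Bigl\|\sum_tX_t'^*X'_t\Bigr\|^{1/2},
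\]
with $X'_t$ the first of these factors, $X_t$ the second, and $N_t$ equal to $\theta_t$ times the remaining ones, each tensored with an identity.

(2) Let $\mathbf u_1,\dots,\mathbf u_r$ be the kernels. Expand $W(\mathbf u_1)W(\mathbf u_2\otimes\dots\otimes\mathbf u_r)$ by the product formula. Suppose that a term joins $\mathbf u_1$ to some $\mathbf u_l$ along legs that do not exhaust both tensors. Performing this contraction first gives a tensor of norm at most $C\max\{\delta(\mathbf u_1),\delta(\mathbf u_l)\}$. By the Cauchy--Schwarz inequality, the whole term is $o(1)$. The remaining terms add up to
\[
W\Bigl(\bigotimes_{l}\mathbf u_l\Bigr)+\sum_{l\ge2}E\bigl[W(\mathbf u_1)W(\mathbf u_l)\bigr]\,W\Bigl(\bigotimes_{j\ne1,l}\mathbf u_j\Bigr).
\]
This is the recursion that defines Wick products, so the second claim follows by induction. In particular, every nonempty Wick product, with repetitions allowed, has mean $o(1)$. This gives the claim on moments.

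(3) By (2), the difference of the two matrices tends to zero uniformly entrywise. Test its row $t$ against a unit vector $\theta=\theta'+\theta''$, where $\theta'$ consists of the entries of modulus greater than $\eps$. Since $\|\theta'\|_1\le1/\eps$, this part contributes $o(1)$. The kernel $\mathbf y_t$ is a nontrivial tensor product, so
\[
\Bigl|E\,y_t\sum_s\theta''_sy'_s\Bigr|\le C\delta\Bigl(\sum_s\theta''_s\mathbf y'_s\Bigr)\le C\eps .
\]
The second matrix also contributes at most $C\eps$, because each product contains two covariance matrices with rows bounded in $\ell^2$. Thus all rows of the difference tend to zero uniformly in $\ell^2$.
\end{proof}

Let $S$ be the cyclic shift, $D=\operatorname{diag}(e^{2\pi it/M})$, and $\cF$ the unitary Fourier matrix. A matrix is \emph{local} if it is a finite linear combination of the $D^rS^s$, $r,s\in\mathbb Z$, with coefficients independent of $M$. Equivalently, it has finitely many nonzero cyclic diagonals, each a trigonometric polynomial in $t/M$. Complex conjugates and entrywise products of local matrices are local. Since $\|DS-SD\|=O(1/M)$, the class is also closed, up to $\simeq$, under products, adjoints and conjugation by $\cF$ or $\cF^*$.

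A \emph{twist} is a sequence of real orthogonal matrices $O$ such that
\[
OD\simeq DO,\qquad OS\simeq SO,\qquad\max_{j,t}|U_{jt}|\to0,\quad\text{where }U=\cF O.
\]
The identity is a twist, and $O^\top AO\simeq A$ for every twist and every local $A$.

We define three types of \emph{atoms} recursively. In the following, $A$ is local and $n\ge3$ is odd.
\begin{itemize}
\item A noise atom is $A\omega^l$.
\item A time atom is $A(x^1\diamond\overline{x^2}\diamond x^3\diamond\dots\diamond x^n)$, where the $x^l$ are noise or frequency atoms.
\item A frequency atom is $AU^*(Ux^1\diamond\overline{Ux^2}\diamond Ux^3\diamond\dots\diamond Ux^n)$, where the $x^l$ are noise or time atoms.
\end{itemize}
The factors in even positions are conjugated. A formal finite sum of atoms can be evaluated for any twist. A random vector $x=x(O)$, defined for every twist, is \emph{regular} if for each $\eps>0$ there is a single formal sum $x'$ with $\limsup M^{-1}E|x-x'|^2\le\eps$ for all twists.

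\begin{lemma}\label{l4}
\begin{enumerate}
\item If $x$ and $x'$ are regular, then $M^{-1}E\langle x,x'\rangle$ has a limit that does not depend on the twist.
\item Regular vectors form a linear space. If $x$ is regular, so are
\[
\bar x,\qquad O^\top AOx,\qquad\psi(x),\qquad U^*\chi(Ux).
\]
Here $A$ is local, $\psi,\chi:\mathbb C\to\mathbb C$ are Lipschitz and act coordinatewise, $\psi$ is odd, and $\chi(e^{i\theta}z)=e^{i\theta}\chi(z)$ for real $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $UA$ and $AU^*$ tend to zero uniformly when $A$ is local. Lemma \ref{l3}(1) therefore shows, by induction, that every atom $x$ is an array, that $x$ is diffuse if it is a noise or frequency atom, and that $Ux$ is diffuse if $x$ is a noise or time atom. Let $\iota$ be the reflection $j\mapsto-j$. Since $\overline U=\iota U$, each type of atom is closed under complex conjugation.

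\emph{Covariances.} We claim that for any two atoms, $Exx'^*$ is equivalent under $\simeq$ to a local matrix that does not depend on the twist. If one of them is a noise atom, this is immediate from the orthogonality of chaoses. Otherwise we use induction on the number of legs and apply Lemma \ref{l3}(3) to the two $\diamond$-products. There are three cases.

For two time atoms, we obtain a sum of entrywise products of local matrices, which is local.

For a time atom and a frequency atom, each covariance matrix of two factors is equivalent to $AU^*$ or $AU^\top$ with $A$ local. These matrices have uniformly small entries and Hilbert--Schmidt norm $O(\sqrt M)$. Their entrywise products are therefore $\simeq0$.

For two frequency atoms, pairing a conjugated factor with an unconjugated one gives, up to complex conjugation, $UAU^*\simeq\cF A\cF^*$. This is equivalent to a local matrix. Any other pair gives a local matrix times $\iota$. Every bijection contains a pair of the first kind, because the first product has an excess of unconjugated factors and the conjugate of the second has an excess of conjugated ones. A term containing both kinds has only $O(1)$ nonzero entries and is negligible. The other terms add up to a local matrix $A'$, and $U^*A'U\simeq\cF^*A'\cF$.

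This proves the claim. Normalized traces of local matrices converge, so (1) follows.

\emph{Nonlinear maps.} The assertions about $\bar x$ and $O^\top AOx$ are clear. Since $\psi$ and $\chi$ are Lipschitz, it remains to treat them when $x$ is a finite sum of atoms. The identity
\[
D^rS^s(z^1\diamond\dots\diamond z^n)=D^rS^sz^1\diamond S^sz^2\diamond\dots\diamond S^sz^n
\]
moves local matrices inside a product. Thus, up to $\simeq$, the vector $x$ is a sum of $\diamond$-monomials of odd degree in a finite list $g$ of noise and frequency atoms. We take this list to be closed under conjugation.

Choose $t$ uniformly. By the claim and Lemma \ref{l3}(2), $(t/M,g_t)$ converges in law and in all moments to $(u,\mathsf g)$, where $u$ is uniform on $[0,1]$ and $\mathsf g$ is centered Gaussian given $u$. The conditional covariance is continuous in $u$ and independent of the twist. Moreover, $x_t=q(t/M,g_t)+o_{L^2}(1)$ for a fixed odd polynomial $q(u,\cdot)$ with continuous coefficients.

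Wick monomials in $\mathsf g$, multiplied by trigonometric polynomials in $u$, span a dense subspace of $L^2$. Since $\psi(q(u,\mathsf g))$ is odd in $\mathsf g$, it can be approximated by a finite combination $q'$ of such terms of odd degree. By Lemma \ref{l3}(2), $q'$ corresponds to a formal sum of atoms $x'$, and for every twist
\[
M^{-1}E|\psi(x)-x'|^2\to E|\psi(q(u,\mathsf g))-q'(u,\mathsf g)|^2 .
\]
Hence $\psi(x)$ is regular.

The same argument applies to $Ux$, because local matrices pass through $U$ up to $\simeq$. The variables are now $(Ug)_j$, where $g$ is a list of noise and time atoms. Their limit is conditionally circular Gaussian, since a local matrix times $\iota$ has only $O(1)$ nonzero diagonal entries. The polynomial $q$, and hence $\chi(q)$, is multiplied by $e^{i\theta}$ when $\mathsf g$ is. Thus $\chi(q)$ is approximated by Wick monomials in which the unconjugated factors outnumber the conjugated ones by exactly one. After multiplication by $U^*$, these are sums of atoms up to $\simeq$.
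\end{proof}

\begin{lemma}\label{l5}
Let $\sigma(u,\lambda)=b(\lambda)h(u)$, where $b$ is any bounded measurable function and $h$ has bounded variation. Then $T^{-1}F(B_\sigma)$ has a limit $\ell$. If $O$ is the random rotation of the $m^2$ cells, then
\[
\lim_{m\to\infty}\ \limsup_{T\to\infty,\ 2m^2\mid T}\ \Bigl|\frac1T\log E_Oe^{F(B_\sigma O)}-\ell\Bigr|=0 .
\]
\end{lemma}

\begin{proof}
\emph{Regularization.} We make three changes. Each alters $T^{-1}F(B_\sigma O)$ by an arbitrarily small amount for large $T$, uniformly over orthogonal $O$. It is therefore enough to prove the lemma after making them.

First, replace $F$ by $F_{\eps,N}$. Second, add $\eps'G_t$ to each innovation; the error is controlled by Lemma \ref{l1}(2) for the operators $(B_\sigma O,0)$ and $(B_\sigma O,\eps'B_\sigma O)$. The density is now $e^{-V}$, with $V$ even and $0<\kappa\le V''\le C$.

Third, let $M=KT$ for a large integer $K$. Add independent innovations with indices $T<t\le M$, and let $O$ fix these coordinates. Approximate $b$ in $L^2(\Lambda)$ by a trigonometric polynomial $b'$, and $h1_{[0,1]}$ in $L^2[0,K]$ by a trigonometric polynomial $h'$ of period $K$. With $\lambda_j=2\pi j/M$, replace $B_\sigma$ by
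\[
B'x(\lambda)=\frac{b'(\lambda_j)}{\sqrt T}\sum_{t=1}^Mh'(t/T)x_te^{-it\lambda_j}=(\cF Ax)_j,\qquad\lambda_j\le\lambda<\lambda_{j+1}.
\]
Here $A$ is local. Since $t|\lambda-\lambda_j|\le2\pi/K$ for $t\le T$, the quantity $\limsup T^{-1}\|B_\sigma-B'\|_{\HS}^2$ can be made arbitrarily small, and Lemma \ref{l1}(2) applies. We are left with
\[
F_*(O)=\log\int e^{-H(x)-\sum_tV(x_t)}dx,\qquad H(x)=\frac1K\sum_j\Phi_N\bigl((\cF AOx)_j\bigr).
\]

\emph{All twists give the same limit.} For $0\le s\le1$, let $\varpi_s$ have density proportional to $e^{-sH-\sum V}$, so that $F_*(O)=-\int_0^1E_{\varpi_s}H\,ds$. Its potential is $\kappa$-strongly convex and has a $C_0$-Lipschitz gradient, with $C_0$ independent of $M$ and $O$. Consider the Langevin iteration
\[
x^0=0,\qquad x^{n+1}=x^n-\eta\bigl(V'(x^n)+s\nabla H(x^n)\bigr)+\sqrt{2\eta}\,\omega^{n+1}.
\]
By \cite[Theorem 1]{DK}, for $\eta\le2/(\kappa+C_0)$, the quadratic Wasserstein distance between the law of $x^n$ and $\varpi_s$ is at most
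\[
\sqrt M\,\bigl\{\kappa^{-1/2}(1-\kappa\eta)^n+2C_0\kappa^{-1}\sqrt\eta\bigr\}.
\]
Also $|H(x)-H(x')|\le C(|x|+|x'|)|x-x'|$. Thus $M^{-1}E_{\varpi_s}H$ is approximated to any accuracy by $M^{-1}EH(x^n)$, with $n$ and $\eta$ independent of $M$ and $O$.

Writing $\tilde A=O^\top AO$ and $\chi=\nabla\Phi_N$, we have
\[
\nabla H(x)=K^{-1}\operatorname{Re}\tilde A^*U^*\chi(U\tilde Ax),\qquad
H(x)=\int_0^1\langle x,\nabla H(rx)\rangle\,dr .
\]
Lemma \ref{l4}(2), with $\psi(z)=V'(\operatorname{Re}z)$, shows that $x^n$ and $\nabla H(rx^n)$ are regular. By Lemma \ref{l4}(1) and dominated convergence, $T^{-1}F_*(O)$ converges to the same number $\ell$ for all twists. Taking the identity proves the first assertion.

\emph{Random rotations.} By \cite[Corollary 17]{MM}, an $L$-Lipschitz function of independent Haar unitary $d\times d$ matrices, for the $\ell^2$-sum of the Hilbert--Schmidt metrics, exceeds its mean by $r$ with probability at most $e^{-dr^2/(12L^2)}$. Lemma \ref{l1}(2) shows that $F_*$ is $C\sqrt T$-Lipschitz. Hence
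\begin{equation}\label{conc}
P\{|F_*-E_OF_*|>r\}\le2e^{-r^2/(Cm^2)},\qquad0\le\log E_Oe^{F_*}-E_OF_*\le Cm^2 .
\end{equation}
Suppose that the second assertion fails. Then $T^{-1}E_OF_*$ stays away from $\ell$ along a sequence with $m\to\infty$ and $T\ge m^{10}$. The entries $(\cF O)_{jt}$ with $t\le T$ have mean zero and bounded Lipschitz constants, and the other entries have modulus $M^{-1/2}$. We can therefore choose realizations of $O$ for which all these entries are at most $d^{-1/4}$ in modulus and $F_*(O)=E_OF_*+o(T)$.

On the first $T$ coordinates, $D$ is within $C/m$ in operator norm of a matrix that is scalar on each window. Changing $O(m)$ entries turns $S$ into a block matrix that acts on each window as the antiperiodic shift. This shift is diagonal in the basis \eqref{basis}. It is within $C/m$ of a matrix that is scalar on each positive and each negative band, and such a matrix commutes with $O$. Consequently,
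\[
\|OD-DO\|_{\HS}^2+\|OS-SO\|_{\HS}^2\le C(M/m^2+m)=o(M).
\]
The chosen matrices, completed by the identity for other values of $T$, form a twist. Thus $T^{-1}F_*(O)\to\ell$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $h_t=0$ outside $\{1,\dots,T\}$. Then $\beta TJ_{k,T}(\varphi)=\Psi(B\xi)$, where
\begin{equation}\label{B}
B_s(\lambda)=\frac{(2\pi\beta\varphi(\lambda))^{1/(2k)}}{\sqrt{2\pi H_{2,T}}}\sum_ja_jh_{s+j}e^{-i(s+j)\lambda},\qquad s\in\mathbb Z .
\end{equation}
The rows are bounded because $f$ and $\varphi$ are. Define $\tilde B$ by replacing $h_{s+j}$ with $h_s$ and $H_{2,T}$ with $T$. Then $|\tilde Bx|=|B_\sigma x|$ for $\sigma=bh$. By Parseval's identity,
\[
\|B-\tilde B\|_{\HS}^2\le C\sum_ja_j^2\sum_s(h_{s+j}-h_s)^2+o(T)\le C\sum_ja_j^2\min(|j|,T)+o(T)=o(T).
\]
Write $B=B^{\rm in}+B^{\rm out}$, where $B^{\rm in}$ contains the columns $1\le s\le T$. Since $B^{\rm out}$ has bounded rows and $\|B^{\rm out}\|_{\HS}^2=o(T)$, we have $E\Psi(B^{\rm out}\xi)=o(T)$. For every orthogonal $O$,
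\[
F\bigl((1+\eps)B^{\rm in}O\bigr)-C_\eps E\Psi(B^{\rm out}\xi)\le F(B^{\rm in}O+B^{\rm out})\le F(B^{\rm in}O).
\]
The first inequality follows from $\Psi(z+y)\le\Psi((1+\eps)z)+C_\eps\Psi(y)$ and independence. The second holds because $y\mapsto Ee^{-\Psi(B^{\rm in}O\xi+y)}$ is even and log-concave. Lemma \ref{l1}(3) now gives
\begin{equation}\label{red}
F(B^{\rm in}O+B^{\rm out})=F(B_\sigma O)+o(T)\quad\text{uniformly in }O.
\end{equation}
Statement (1) follows from Lemma \ref{l5}. The limit in (2) and its finiteness follow from Lemma \ref{l2}, applied to the law of $(Y(1),\dots,Y(T))$ and $\cE=J_{k,T}(\varphi)$.

It remains to decide when the rate is positive. Let $\sigma_1$ be the symbol $\sigma$ for $\beta=1$. For $\lambda\ne0,\pi$, the variable $T^{-1/2}\sum h_t\xi_te^{-it\lambda}$ is asymptotically standard complex normal, and its moments are bounded uniformly in $\lambda$. Hence $T^{-1}E\Psi(B_{\sigma_1}\xi)\to\tilde J$. By the estimate of $B-\tilde B$, also $EJ_{k,T}(\varphi)\to\tilde J$. Jensen's inequality gives $L(\beta)\ge-\beta\tilde J$, so $\cI_k(x)=0$ for $x\ge\tilde J$.

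Let $\varpi$ be the law of $(\xi_1,\dots,\xi_T)$ tilted by $e^{-\beta\Psi(B_{\sigma_1}x)}$, and let $\mathcal D$ be its entropy relative to $p^{\otimes T}$. Then $F(B_\sigma)=-\beta E_\varpi\Psi(B_{\sigma_1}x)-\mathcal D$, so $\mathcal D\le C\beta T$. Marton's inequality \cite{Marton} couples $x\sim\varpi$ with $\xi$ so that the expected proportion of unequal coordinates is at most $(\mathcal D/T)^{1/2}$. By \eqref{mom} with $r=4$, this coupling satisfies $E|x-\xi|^2\le C\beta^{1/4}T$. The operator $B_{\sigma_1}$ is bounded from $\ell^2$ to $L^2(\mu_T)$, and therefore
\[
E_\varpi\Psi(B_{\sigma_1}x)\ge E\Psi_N(B_{\sigma_1}\xi)-CN\beta^{1/8}T\ge T\bigl(\tilde J-C/N-CN\beta^{1/8}-o(1)\bigr).
\]
Thus $L(\beta)/\beta\to-\tilde J$ as $\beta\to0$, and $\cI_k(x)>0$ for $x<\tilde J$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Write $I_T/x=|z|^2$, where $z$ is a trigonometric polynomial of degree at most $T$, linear in the observations. The events $A_k=\{\int_\Lambda|z|^{2k}d\lambda\le2\pi\}$ decrease with $k$ and contain $A_\infty=\{\max|z|\le1\}$. This gives the upper bound. That bound is negative, since $\Gamma(k+1)\int f^k>2\pi x^k$ for large $k$.

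For the lower bound, fix $\eps>0$ and an integer $K\ge4$. Let $z_j$ be the values of $z$ at $M=KT$ equally spaced points. On $A_k$, the inequalities of H\"older and Bernstein give
\[
\frac1M\sum_j|z_j|^{2k}\le\frac1{2\pi}\int_\Lambda|z|^{2k}d\lambda+\frac1M\int_\Lambda\bigl|(|z|^{2k})'\bigr|\,d\lambda\le1+\frac{4\pi k}K .
\]
So the measure $\exp\{-\sum_j|z_j/(1+\eps)|^{2k}\}\,dP$ has mass at least $e^{-\eps_kM}P(A_k)$. Here and below $\eps_k$ denotes quantities that tend to zero as $k\to\infty$, uniformly in $T$.

Restrict this measure to the sets $|z_j|\le1+2\eps$, one at a time. At each step, the law of $z_j$ has a density on a real subspace of $\mathbb C$, equal to $\exp\{-|z_j/(1+\eps)|^{2k}\}$ times a function that is nonincreasing along rays. In polar coordinates we see that the step removes a proportion at most $\eps_k$ of the mass. Bernstein's inequality gives $(1-\pi/K)\max|z|\le\max_j|z_j|$. Hence, by \eqref{scale},
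\[
P(A_\infty)\ge\Bigl(\frac{1-\pi/K}{1+2\eps}\Bigr)^Te^{-\eps_kKT}P(A_k).
\]
This shows that the rate is finite. Letting $T\to\infty$, then $k\to\infty$, and finally $K\to\infty$ and $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We prove more generally that, for Gaussian innovations and $g\in\cW_m$,
\begin{equation}\label{szego}
\lim_{T\to\infty}\frac1TF\bigl(B_{bh\sqrt g}\bigr)=\frac1{2\pi}\int_\Lambda Q\bigl(b(\lambda)h\sqrt{g(\cdot,\lambda)}\bigr)\,d\lambda .
\end{equation}
By \eqref{red}, the theorem is the case $g\equiv1$.

Divide $(0,\pi]$ into $n$ equal intervals $\Delta_j$. Suppose first that the symbol $\sigma(u,\lambda)$ equals a real function $\sigma_j(u)$ of bounded variation when $|\lambda|\in\Delta_j$. Let $G^j$ be the complex component of the white noise $(G_t)_{t\in\mathbb Z}$ with frequencies in $\Delta_j$. In $B_\sigma G(\lambda)$, replace $G$ by $G^j$ for $\lambda\in\Delta_j$, and by its conjugate for $\lambda\in-\Delta_j$. At an interior point $\lambda$ of $\Delta_j$, the change has variance
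\[
\frac1{2\pi T}\int_{\Lambda\setminus\Delta_j}\Bigl|\sum_{t=1}^T\sigma_j(t/T)e^{it(\nu-\lambda)}\Bigr|^2d\nu .
\]
This is bounded, and it tends to zero by summation by parts. Only $O(T)$ Gaussian variables are involved, so Lemma \ref{l1}(3) shows that $F$ changes by $o(T)$.

The processes $G^j$ are independent, and they have the same law after a shift of frequency. Thus $F(B_\sigma)=\sum_j\ell_T(\sigma_j)+o(T)$ for a functional $\ell_T$ that does not depend on $j$. Taking all $\sigma_j$ equal to $\eta$ shows that $n\ell_T(\eta)/T\to Q(\eta)$. Therefore $T^{-1}F(B_\sigma)\to n^{-1}\sum_jQ(\sigma_j)$.

This proves \eqref{szego} when $b$ is an even step function on such a partition with $m\mid n$. A general $b$ is a bounded almost everywhere limit of these. Both sides of \eqref{szego} pass to the limit by Lemma \ref{l1}(3), which also gives the required continuity of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
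Fix $m$; constants may now depend on it. Let $\sigma=bh$, $H(x)=\Psi(B_\sigma x)$ and $\zeta(x)=E_Oe^{-H(Ox)}$. By \eqref{red} and Lemma \ref{l5}, both assertions follow once we show that
\begin{equation}\label{goal}
T^{-1}\log E\zeta(\xi)\to L_m(\beta).
\end{equation}
Note that $E\zeta(\xi)\ge e^{-CT}$.

Let $\Pi_\alpha$ be the projection onto cell $\alpha$, and put $\cE_\alpha(x)=|\Pi_\alpha x|^2/(2d)$. Identify $w\in\cW_m$ with its values $w_\alpha$. Let $v(w)$ be the volume of the product of balls $K_w=\{\cE\le w\}$, and set
\[
Z_1(w)=\int_{K_w}e^{-H}dx,\qquad Z_2(w)=P\{\xi\in K_w\},\qquad\Theta(w)=\frac{Z_1(w)Z_2(w)}{v(w)} .
\]
Both $Z_1/v$ and $Z_2/v$ are nonincreasing in each $w_\alpha$. Indeed, integration over the other balls leaves an even log-concave function, whose average over a centered ball decreases with the radius. By \eqref{mom}, $P\{|\xi|^2\le2T\mid\xi\in K_w\}\ge1/2$. Consequently,
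\begin{equation}\label{theta}
\Theta(w)\le2\Theta\bigl(\min(w,2m^2)\bigr),\qquad\Theta(w)\le p(0)^Tv(w).
\end{equation}
We first prove that
\begin{equation}\label{ann}
\log E\zeta(\xi)=\log\sup_w\Theta(w)+o(T).
\end{equation}

Put $\eta=T^{-3/4}$. For $w\le2m^2$, consider the shell $\Sigma_w=\{(1-\eta)w_\alpha<\cE_\alpha\le w_\alpha\text{ for all }\alpha\}$, whose volume is $(1+o(1))v(w)$. The function $\zeta$ depends only on $\cE$. Rescaling the cells to pass between two values of $\cE$ in a shell moves a vector by $O(T^{-1/4})$. It changes the seminorm $(H/T)^{1/(2k)}\le C|x|$ by the same order. Distinguishing whether this seminorm exceeds $\log T$, we obtain
\[
\zeta(x)\le e^{o(T)}\zeta(x')+e^{-T\log^2T},\qquad x,x'\in\Sigma_w .
\]
Also $\int_{\Sigma_w}\zeta=\int_{\Sigma_w}e^{-H}$. Thus, uniformly in $w\le2m^2$,
\begin{equation}\label{shell}
E[\zeta(\xi);\xi\in\Sigma_w]\qquad\text{and}\qquad\frac{P\{\xi\in\Sigma_w\}}{v(w)}\int_{\Sigma_w}e^{-H}dx
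\end{equation}
agree up to factors $e^{o(T)}$ and superexponentially small additive terms.

By \eqref{mom}, applied for each $O$, at least half of $E\zeta(\xi)$ comes from $|\xi|^2\le2T$. The part of this set on which some $\cE_\alpha\le1/T$ has probability at most $C^TT^{-d}$. The rest is covered by polynomially many shells. This proves the upper bound in \eqref{ann}, and shows that $\sup\Theta\ge e^{-CT}$.

For the lower bound, put $\tau=T^{-1/8}$, and let $w$ maximize $\Theta v^{-\tau}$ over $0<w\le2m^2$. The maximum is attained by \eqref{theta}. The same inequalities, together with $v\le C^T$ on this set, give $\Theta(w)^{1-\tau}\ge e^{-C\tau T}\sup\Theta$. Hence $\Theta(w)\ge e^{-o(T)}\sup\Theta$. Let $w'$ be obtained from $w$ by multiplying one coordinate by $1-\eta$. Maximality and the monotonicity of $Z_2/v$ imply
\[
Z_1(w')\le(1-\eta)^{\tau d}Z_1(w)=o(Z_1(w)).
\]
The same holds with $Z_1$ and $Z_2$ interchanged. So $\Sigma_w$ carries almost all of both $Z_1(w)$ and $Z_2(w)$, and \eqref{shell} completes the proof of \eqref{ann}.

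It remains to find the limit of $T^{-1}\log\Theta$. For $s\in\cW_m$, let $\Pi(s)=\sum_\alpha s_\alpha\Pi_\alpha$. Then
\begin{equation}\label{symbol}
\|B_\sigma\Pi(s)-B_{\sigma s}\|_{\HS}^2=o(T).
\end{equation}
To see this, apply the difference to a basis vector $e$ from \eqref{basis} with frequency $\nu$. The result is $(s(u,\nu)-s(u,\lambda))B_\sigma e(\lambda)$, with $u$ in the corresponding window. By summation by parts, the $L^2(\mu_T)$ norm of $B_\sigma e$ outside an $\eps$-neighbourhood of $\nu$ tends to zero uniformly. Only a proportion $O(m\eps)$ of the frequencies lie within $\eps$ of the edge of a band, and \eqref{symbol} follows.

For $g\in\cW_m$,
\[
\int\exp\Bigl\{-H-d\sum_\alpha\cE_\alpha/g_\alpha\Bigr\}dx=\prod_\alpha(2\pi g_\alpha)^d\,Ee^{-H(\Pi(\sqrt g)G)} .
\]
By \eqref{symbol} and Lemma \ref{l1}(3), the exponential rate of the last expectation is the right side of \eqref{szego}, which we call $\mathcal Q(g)$. Lemma \ref{l2} gives
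\[
\frac1T\log Z_1(w)\to\inf_g\Bigl\{\mathcal Q(g)+\frac1{4\pi}\iint\Bigl(\log(2\pi g)+\frac wg\Bigr)\Bigr\}.
\]
Next, $E\exp\{-d\sum_\alpha c_\alpha\cE_\alpha(\xi)\}=E\exp\{-|\Pi(\sqrt c)\xi|^2/2\}$ factorizes over windows. On each window, use Parseval's identity, the argument for \eqref{symbol} with $\sigma=1$, and Lemma \ref{l1}(3) with $k=1$. The exponential rate is $\int_0^1R(c(u,\cdot))\,du$. By Lemma \ref{l2},
\[
\frac1T\log Z_2(w)\to\inf_c\Bigl\{\int_0^1R(c(u,\cdot))\,du+\frac1{4\pi}\iint cw\Bigr\}.
\]
Finally, $T^{-1}\log v(w)\to(4\pi)^{-1}\iint\log(2\pi ew)$. The three limits are locally uniform, and \eqref{theta} confines the supremum in \eqref{ann} to a fixed compact subset of $\cW_m$, up to a factor $2$. Combining them proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $B$ be given by \eqref{B} with $\beta=1$, and put $z=B\xi$. All norms and integrals of functions refer to $\mu_T$. The operator $B$ is bounded from $\ell^2$ to both $L^2$ and $L^\infty$, and $|B_s(\lambda)|\le CT^{-1/2}$. Its norm from $\ell^2$ to $L^{2k}$ is $\rho=\varkappa_T^{1/(2k)}$, so $\rho\le C$.

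Choose $\lambda_0$ with $\varphi(\lambda_0)f(\lambda_0)>0$. Since $EI_T(\lambda_0)\to f(\lambda_0)$, some deterministic unit vector gives $I_T(\lambda_0)\ge1/C$. By Bernstein's inequality, such a bound persists on an interval of length $1/(CT)$. Thus $\rho\ge1/C$.

Put $\ell=\log T$ and $X=\int\min(|z|,\ell)^{2k}$. Then $EX=T(\tilde J+o(1))$, and $X$ is a $C\ell^{2k}\sqrt T$-Lipschitz function of $\xi$. For fixed $\eps>0$,
\begin{equation}\label{bulk}
P\{|X-T\tilde J|>\eps T/2\}\le2\exp\{-T/(C_\eps\ell^{4k})\},
\end{equation}
which is negligible at speed $T^{1/k}$. Define $B^*$ by $\langle B^*\psi,y\rangle=\operatorname{Re}\int\bar\psi\,By$. We shall use that
\begin{equation}\label{mgf}
\log Ee^{\langle\theta,\xi\rangle}=(1+o(1))|\theta|^2/2\qquad\text{as }\max_s|\theta_s|\to0 .
\end{equation}

\emph{Upper bound.} Let $r^{2k}=(x-\eps)T$. Outside the event in \eqref{bulk}, the inequality $J_{k,T}>\tilde J+x$ implies that some set $\Delta\subset\{|z|>\ell\}$ satisfies $\int_\Delta|z|^{2k}=r^{2k}$. Taking $\psi=r^{1-2k}z|z|^{2k-2}1_\Delta$ shows that $\sup_{\theta\in\mathcal K}\langle\theta,\xi\rangle\ge r$, where
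\[
\mathcal K=\{B^*\psi:\ \|\psi\|_{2k/(2k-1)}\le1,\ \|\psi\|_1\le r/\ell\}.
\]
Every $\theta\in\mathcal K$ has $|\theta|\le\rho$. Since $k\ge2$, it also has $r\max_s|\theta_s|\le Cr^2/(\ell\sqrt T)\to0$.

Bernstein's inequality and a union bound give $E\|z\|_\infty\le C\sqrt\ell$. Hence $E\sup_{\mathcal K}|\langle\theta,\xi\rangle|=o(r)$, and the same holds for Gaussian innovations. By Sudakov's inequality, $\mathcal K$ has an $\eps$-net with $e^{o(r^2)}$ points. The supremum of $\langle\theta-\theta',\xi\rangle$ over pairs in $\mathcal K$ at distance at most $\eps$ is $\eps$-Lipschitz and has mean $o(r)$. It exceeds $\sqrt\eps\,r$ with probability at most $e^{-r^2/(C\eps)}$. Chernoff's bound and \eqref{mgf} on the net now give
\[
P\Bigl\{\sup_{\mathcal K}\langle\theta,\xi\rangle\ge r\Bigr\}\le e^{-r^2/(C\eps)}+\exp\Bigl\{-\frac{(1-\sqrt\eps)^2r^2}{2\rho^2}+o(r^2)\Bigr\}.
\]

\emph{Lower bound.} Take a unit vector $y$ with $\|By\|_{2k}=\rho$, and let $\Delta=\{|By|>\eta\}$. Then $\mu_T(\Delta)\le C\eta^{-2}$ and $\int_{\Delta^c}|By|^{2k}\le C\eta^{2k-2}$. For small fixed $\eta$, duality provides $\psi$ supported on $\Delta$, with $\|\psi\|_{2k/(2k-1)}=1$, such that $\theta=B^*\psi$ satisfies $|\theta|\ge(1-\eps)\rho$. Also $\max_s|\theta_s|=O(T^{-1/2})$.

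Let $r^{2k}=(x+\eps)T$. By \eqref{mgf} and the G\"artner--Ellis theorem,
\[
\log P\{\langle\theta,\xi\rangle\ge r\}\sim-\frac{r^2}{2|\theta|^2}.
\]
On this event, H\"older's inequality gives $\int_\Delta|z|^{2k}\ge r^{2k}$. Therefore $TJ_{k,T}\ge r^{2k}+X-\ell^{2k}\mu_T(\Delta)$, which exceeds $T(\tilde J+x)$ for large $T$ outside the event in \eqref{bulk}. Letting $\eps\to0$ in the two bounds proves the theorem.
\end{proof}

\end{document}
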